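\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{Property}{Property}
\newtheorem{Assumption}{Assumption}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\shrink}{shrink}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{A Short Proof of the Closed Form and Convergence of
Forward-Backward Splitting with $s$-difference Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the main result of Sun, Tan, Li, Lei and
Kuang on the $s$-difference penalty $R(x)-R(x^s)$: forward-backward
splitting (FBS) has closed-form steps, and its accumulation points are
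stationary. First, we write the proximal objective as a constant plus four
nonnegative terms. This one identity gives all proximal points for
$R=\ell_1$, $\ell_2$ and $\ell_1-a\ell_2$, including ties and the degenerate
case, without optimality conditions. Next, we obtain the convergence
statements from one inequality, by a condensed form of the standard
majorization argument. We also show that boundedness of the iterates needs
a hypothesis which the original proof uses but the original statement omits.
\end{abstract}

\begin{IEEEkeywords}
Sparse optimization, $s$-difference penalty, proximal operator,
forward-backward splitting, Cauchy--Schwarz inequality.
\end{IEEEkeywords}

\section{Introduction}

\subsection{Background}

Many recovery problems ask for a vector that fits the data and has few
nonzero entries. For a loss function $\phi$, this is the problem
\begin{equation}\label{eq:l0}
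\min_{x\in\RR^N}\phi(x)\quad\text{subject to}\quad\|x\|_0\le s .
\end{equation}
Let $x^s$ keep the $s$ entries of $x$ of largest magnitude. Gotoh, Takeda
and Tono \cite{GTT} replaced the constraint by the penalty
$\|x\|_1-\|x^s\|_1$. Sun et al.\ \cite{Sun} considered the more general
penalty $P(x)=R(x)-R(x^s)$ and solved the penalized problem by FBS. Their
main result has two parts: closed forms for the proximal step
\cite[Propositions 6--8]{Sun}, and convergence of the iteration
\cite[Theorem 2]{Sun}.

Most of the work lies in the first part. For separable $R$, the proximal
problem reduces to scalar problems, as Lu and Li \cite{LuLi} had shown. For
$R=\ell_2$ and $R=\ell_1-a\ell_2$, the proofs in \cite{Sun} solve the
first-order conditions case by case, and we know of no other proof. They
follow the treatment of the untruncated penalty $\ell_1-a\ell_2$ by Lou and
Yan \cite{LouYan}. Liu and Pong \cite[Appendix A]{LiuPong} handled the
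untruncated penalty by separating the length of $x$ from its direction. Jia,
Prater-Bennette and Shen \cite{JPS} used the same separation for
scale-invariant penalties.

The second part belongs to the general theory of nonconvex proximal gradient
methods; see Attouch, Bolte and Svaiter \cite{ABS}, Razaviyayn, Hong and Luo
\cite{RHL}, and Nakayama and Gotoh \cite{NG}.

\subsection{Contributions}

We prove both parts without using any result of \cite{Sun}. The new argument
is the proof of the non-separable closed forms (Theorem~\ref{th:prox}).
First, we merge the $s$ leading entries of $x$ into one coordinate, their
Euclidean length. The proximal objective then becomes a constant plus four
nonnegative terms, and the minimizers are found by setting these terms to
zero. Second, we never analyze the hard-thresholding regime, which is the
longest case in \cite{Sun}. Once a minimizer has zero penalty, it remains a
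minimizer when the weight of the penalty increases.

Convergence (Theorem~\ref{th:conv}) is derived from one inequality, with no
subdifferential calculus. The idea here is the known one from \cite{RHL},
and only the presentation is shortened. The boundedness assertion of
\cite[Theorem 2]{Sun} is false as printed (Example~\ref{ex}). We prove it
under the level-boundedness that its proof in \cite{Sun} invokes, and we
prove the other assertions under the printed hypotheses. The separable
formula and the penalty limit \cite[Theorem 1]{Sun} are included for
completeness, with no claim of novelty.

\subsection{Outline and notation}

Section II introduces the penalty, Section III computes its proximal
operator, and Section IV proves convergence. Section V compares the proofs
with earlier ones, and Section VI concludes. Three auxiliary proofs are in
the appendices.

We write $\|\cdot\|$ for the Euclidean norm, $\one$ for a vector of ones and
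$(\cdot)_+$ for the entrywise positive part. Soft shrinkage is
$\shrink(y,\tau)_i=\sign(y_i)(|y_i|-\tau)_+$. A \emph{top set} of $x$ is a
set $\Gamma$ of $s$ indices such that $|x_i|\ge|x_j|$ for $i\in\Gamma$ and
$j\notin\Gamma$, where $1\le s\le N$. The vector $x^s$ agrees with $x$ on a
top set and is zero elsewhere. Its possible values are exactly the
$s$-sparse vectors nearest to $x$. The symbol $\partial$ denotes the
subdifferential of a convex function, and
\[
\KK=\{x\in\RR^N: x_1\ge x_2\ge\dots\ge x_N\ge0\}.
\]

\section{Penalty form of the $s$-sparse problem}

Let $P(x)=R(x)-R(x^s)$. We work in the class of penalties used in
\cite{Sun}.

\begin{Property}\label{prop}
The functions $R$ and $P$ are nonnegative, and

(a) $R$ is even;

(b) $P$ vanishes exactly on the $s$-sparse vectors;

(c) $P$ is continuous, and $P=P_1-P_2$ for convex $P_1,P_2:\RR^N\to\RR$.
\end{Property}

The non-separable cases will be treated together, as members of the family
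\begin{equation}\label{eq:R}
R(x)=b\|x\|_1-a\|x\|,\qquad b\ge0,\quad a\le b,\quad (a,b)\ne(0,0).
\end{equation}
The choice $b=1$, $0\le a\le1$ gives $\ell_1$ and $\ell_1-a\ell_2$. The
choice $b=0$, $a=-1$ gives $\ell_2$.

\begin{Proposition}\label{pr:family}
Every function \eqref{eq:R} satisfies Property~\ref{prop}.
\end{Proposition}

The proof is in Appendix A. For $\rho>0$, the penalized problem is
\begin{equation}\label{eq:F}
\min_{x\in\RR^N}\ F(x)=\phi(x)+\rho P(x).
\end{equation}
We keep the two assumptions of \cite{Sun}.

\begin{Assumption}\label{as:L}
$\phi$ is differentiable and $\nabla\phi$ is $L$-Lipschitz, with $L>0$.
\end{Assumption}

\begin{Assumption}\label{as:inf}
$\inf F>-\infty$.
\end{Assumption}

The following classical fact links \eqref{eq:F} to \eqref{eq:l0}. It is
proved in Appendix B.

\begin{Proposition}\label{pr:limit}
Assume Property~\ref{prop} and Assumption~\ref{as:L}. Let $x^{(j)}$ solve
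\eqref{eq:F} with $\rho=\rho_j$, where $\rho_j\to\infty$. Then every
accumulation point of $\{x^{(j)}\}$ solves \eqref{eq:l0}.
\end{Proposition}

\section{Forward-backward splitting for the $s$-difference penalty}

\subsection{The iteration and the proximal operator}

For $\lambda\ge0$ and $y\in\RR^N$, put
\[
E_\lambda(x)=E_\lambda(x;y)=\tfrac12\|x-y\|^2+\lambda P(x),
\]
and let $\prox_{\lambda P}(y)$ be the set of its minimizers. This set is
nonempty, because $P$ is continuous and nonnegative. FBS with step size
$\beta>0$ chooses any
\begin{equation}\label{eq:fbs}
x^{[k+1]}\in\prox_{\beta\rho P}\bigl(x^{[k]}-\beta\nabla\phi(x^{[k]})\bigr).
\end{equation}

\subsection{Closed forms of the proximal operator}

If $s=N$, then $P=0$ and the proximal operator is the identity, so in this
subsection $s<N$. We start with the usual reduction to sorted vectors (cf.\
\cite{LouYan,JPS}).

\begin{Proposition}\label{pr:sort}
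Let $P$ be continuous, nonnegative and invariant under signed permutations.
Then $\prox_{\lambda P}(y)$ consists exactly of the vectors $Q^{-1}x$, where
$Q$ is a signed permutation with $Qy\in\KK$ and $x$ minimizes
$E_\lambda(\cdot\,;Qy)$ over $\KK$.
\end{Proposition}

\begin{IEEEproof}
Let $x\in\prox_{\lambda P}(y)$. Then $x_iy_i\ge0$, since otherwise changing
the sign of $x_i$ lowers $E_\lambda$. After common sign changes, $x,y\ge0$.
Then $(x_i-x_j)(y_i-y_j)\ge0$, since otherwise exchanging $x_i$ and $x_j$
lowers $E_\lambda$. Ordering the indices by decreasing $y_i$, with ties
ordered by decreasing $x_i$, therefore puts both vectors in $\KK$. So every
minimizer has the stated form. In particular, for sorted $y$ the minimum
over $\KK$ is the global minimum, which gives the converse.
\end{IEEEproof}

\begin{Proposition}\label{pr:sep}
Let $R(x)=\sum_i r(x_i)$, where $r$ is continuous, even and nondecreasing on
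$[0,\infty)$, and $r(0)=0$. Then $x\in\prox_{\lambda P}(y)$ if and only if,
for some top set $\Gamma$ of $y$,
\[
x_i=y_i\quad(i\in\Gamma),\qquad
x_i\in\prox_{\lambda r}(y_i)\quad(i\notin\Gamma).
\]
\end{Proposition}

The proof is in Appendix C.

\begin{Remark}
This contains \cite[Proposition 6]{Sun}, whose resolvent is to be read as
the scalar proximal operator. That statement allows a different $r_i$ in
each coordinate, but this adds no cases. Take a vector with $s+1$ entries
equal to $\tau$, including entries $i$ and $j$, and the others zero. By
continuity, $P$ does not depend on how the tie is broken, so
$r_i(\tau)-r_i(0)=r_j(\tau)-r_j(0)$.
\end{Remark}

We now turn to the non-separable penalties.

\begin{Theorem}\label{th:prox}
Let $R$ be as in \eqref{eq:R}, let $\lambda\ge0$, and let $t$ be the
$(s+1)$-th largest of $|y_1|,\dots,|y_N|$. Then $\prox_{\lambda P}(y)$ is as
follows, where $y^s$ runs over all its possible values.

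1) If $t>b\lambda$, it consists of the vectors
\begin{equation}\label{eq:formula}
x^*=\Bigl(1+\frac{a\lambda}{D}\Bigr)\Bigl(A\,\frac{y^s}{\|y^s\|}+z\Bigr),
\end{equation}
where $A=\|y^s\|-a\lambda$, $z=\shrink(y-y^s,b\lambda)$ and
$D=\sqrt{A^2+\|z\|^2}$.

2) If $t\le b\lambda$, it consists of the vectors $y^s$, except in case 3).

3) If $s=1$, $a=b$ and $\|y\|_\infty=t=b\lambda$, it consists of all $x$
such that $\|x\|=b\lambda$, $x_iy_i\ge0$ for all $i$, and $x_i=0$ whenever
$|y_i|<b\lambda$.
\end{Theorem}

\begin{IEEEproof}
If $y=0$, the only minimizer is $0$. Let $y\ne0$. By
Proposition~\ref{pr:sort} we may take $x,y\in\KK$. Split $x=(u,v)$ and
$y=(p,q)$ after the $s$-th entry, so that $p\ne0$ and
$P(x)=b\langle\one,v\rangle+a\|u\|-a\|x\|$. Put
\[
w=(\|u\|,\,v),\qquad
d=\bigl(\|p\|-a\lambda,\,(q-b\lambda\one)_+\bigr),\qquad
M=\|d\|+a\lambda .
\]
Then $\|w\|=\|x\|$, $\|d\|=D$ and $M\ge\|p\|>0$. For every $x\in\KK$,
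\begin{equation}\label{eq:id}
\begin{aligned}
E_\lambda(x)-\tfrac12\bigl(\|y\|^2-M^2\bigr)
={}&\tfrac12\bigl(\|w\|-M\bigr)^2
 +\bigl(\|d\|\,\|w\|-\langle d,w\rangle\bigr)\\
 &+\bigl(\|p\|\,\|u\|-\langle p,u\rangle\bigr)
 +\bigl\langle(b\lambda\one-q)_+,\,v\bigr\rangle ,
\end{aligned}
\end{equation}
because both sides expand to
\[
\tfrac12\|x\|^2+\tfrac12M^2-a\lambda\|x\|+a\lambda\|u\|
-\langle p,u\rangle+\langle b\lambda\one-q,\,v\rangle .
\]
The four terms on the right of \eqref{eq:id} are nonnegative, the middle two
by the Cauchy--Schwarz inequality. If they have common zeros in $\KK$, these
are exactly the minimizers over $\KK$.

\emph{Suppose $t\ge b\lambda$.} Then
\begin{equation}\label{eq:chain}
\|p\|\ge y_s\ge t\ge b\lambda\ge a\lambda ,
\end{equation}
so $d\ge0$. Moreover, $d=0$ holds exactly when \eqref{eq:chain} is a chain
of equalities. This is case 3), since $\|p\|=y_s>0$ forces $s=1$.

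If $d\ne0$, the first two terms vanish exactly when $w=(M/D)d$, and the
third exactly when $u$ is a nonnegative multiple of $p$. Together these
conditions say that $x$ is the vector \eqref{eq:formula}. The fourth term
then vanishes as well, since $v$ is a multiple of $(q-b\lambda\one)_+$. This
vector lies in $\KK$: each of its two blocks is nonnegative and sorted, and
at their junction
\[
Ay_s/\|p\|=y_s-a\lambda y_s/\|p\|\ge t-b\lambda=z_{s+1}.
\]
This proves 1). For $t=b\lambda$ we have $z=0$ and $D=A$, so
\eqref{eq:formula} equals $y^s$, as claimed in 2).

If $d=0$, then $s=1$, and the middle two terms vanish on all of $\KK$. The
other two vanish exactly when $\|x\|=b\lambda$ and $x_i=0$ whenever
$y_i<b\lambda$. The vector $y^s$ meets these conditions. This proves 3).

\emph{Suppose $t<b\lambda$}, and put $\mu=t/b<\lambda$. We have just shown
that $y^s$ minimizes $E_\mu$. Since $P(y^s)=0$,
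\begin{equation}\label{eq:mono}
E_\lambda(x)=E_\mu(x)+(\lambda-\mu)P(x)\ge E_\lambda(y^s)+(\lambda-\mu)P(x).
\end{equation}
So every minimizer of $E_\lambda$ has $P(x)=0$ and is $s$-sparse by
Proposition~\ref{pr:family}. On $s$-sparse vectors
$E_\lambda(x)=\frac12\|x-y\|^2$, which is least exactly at the vectors
$y^s$. This completes 2).
\end{IEEEproof}

\begin{Remark}
For $(a,b)=(-1,0)$, Theorem~\ref{th:prox} gives \cite[Proposition 7]{Sun}.
For $b=1$ and $0<a\le1$, it gives all cases of \cite[Proposition 8]{Sun},
where our $z$ is written $z-z^s$. For $(a,b)=(0,1)$, it gives
\cite[Remark 7]{Sun}.
\end{Remark}

\section{Convergence analysis}

In this section $P$ is any penalty with Property~\ref{prop}. As in
\cite{Sun}, a point $\bar x$ is \emph{stationary} if
$0\in\nabla\phi(\bar x)+\rho\,\partial P_1(\bar x)-\rho\,\partial P_2(\bar x)$.

\begin{Theorem}\label{th:conv}
Let Assumptions~\ref{as:L} and \ref{as:inf} hold, let $0<\beta<1/L$, and let
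$\{x^{[k]}\}$ satisfy \eqref{eq:fbs}.

1) The values $F(x^{[k]})$ are nonincreasing and have a finite limit
$F_\infty$. In particular, $\{x^{[k]}\}$ is bounded if the level set
$\{F\le F(x^{[0]})\}$ is bounded.

2) $\|x^{[k+1]}-x^{[k]}\|\to0$, and for every $K\ge0$,
\[
\min_{0\le k\le K}\|x^{[k+1]}-x^{[k]}\|^2
\le\frac{2\beta\,\bigl(F(x^{[0]})-F_\infty\bigr)}{(K+1)(1-L\beta)} .
\]

3) Every accumulation point $\bar x$ is stationary, and $F(\bar x)=F_\infty$.
\end{Theorem}

\begin{IEEEproof}
Put $c_\pm=\frac12(1/\beta\pm L)>0$. By \eqref{eq:fbs}, $x^{[k+1]}$ minimizes
\[
m(x)=\phi(x^{[k]})+\langle\nabla\phi(x^{[k]}),x-x^{[k]}\rangle
+\frac{\|x-x^{[k]}\|^2}{2\beta}+\rho P(x).
\]
By Assumption~\ref{as:L}, $\phi(x)$ differs from its linearization at
$x^{[k]}$ by at most $\frac L2\|x-x^{[k]}\|^2$. So $m(x)-F(x)$ lies between
$c_-\|x-x^{[k]}\|^2$ and $c_+\|x-x^{[k]}\|^2$, and therefore
\begin{equation}\label{eq:key}
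F(x^{[k+1]})+c_-\|x^{[k+1]}-x^{[k]}\|^2\le F(x)+c_+\|x-x^{[k]}\|^2
\qquad\text{for all }x .
\end{equation}
Take $x=x^{[k]}$. This gives 1) by Assumption~\ref{as:inf}. Summing over $k$
gives $c_-\sum_k\|x^{[k+1]}-x^{[k]}\|^2\le F(x^{[0]})-F_\infty$, and hence 2).

For 3), continuity gives $F(\bar x)=F_\infty$, so the left side of
\eqref{eq:key} is at least $F(\bar x)$. Letting $x^{[k]}\to\bar x$ along a
subsequence, we obtain
\begin{equation}\label{eq:stat}
F(\bar x)\le F(x)+c_+\|x-\bar x\|^2\qquad\text{for all }x .
\end{equation}
Choose any $g$ in the nonempty set $\partial P_2(\bar x)$. For $h\in\RR^N$
and $0<\tau\le1$, convexity gives
\[
P(\bar x+\tau h)-P(\bar x)\le
\tau\bigl(P_1(\bar x+h)-P_1(\bar x)-\langle g,h\rangle\bigr).
\]
Put $x=\bar x+\tau h$ in \eqref{eq:stat}, divide by $\rho\tau$ and let
$\tau\to0$. The result is
$P_1(\bar x+h)-P_1(\bar x)\ge\langle g-\nabla\phi(\bar x)/\rho,\,h\rangle$
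for all $h$. Thus $g-\nabla\phi(\bar x)/\rho\in\partial P_1(\bar x)$, and
$\bar x$ is stationary.
\end{IEEEproof}

Parts 2) and 3) contain parts 2) and 3) of \cite[Theorem 2]{Sun}. They also
contain the rate of \cite[Theorem 3]{Sun}, which tacitly takes $x^{[0]}=0$.
Part 1) of \cite[Theorem 2]{Sun} asserts boundedness under
Assumptions~\ref{as:L} and \ref{as:inf} alone, while its proof reads
Assumption~\ref{as:inf} as level-boundedness. The printed assertion is
false.

\begin{Example}\label{ex}
Let $N=2$, $s=1$ and $\phi(x)=\log(1+e^{-x_1})$, and let $P$ have
Property~\ref{prop}. Both assumptions hold, with $L=1/4$ and $F\ge0$. If $y$
is $1$-sparse, then $E_\lambda(y)=0$, so $\prox_{\lambda P}(y)=\{y\}$.
Starting at $0$, FBS therefore produces $x^{[k]}=(\xi_k,0)$ with
$\xi_{k+1}=\xi_k+\beta/(1+e^{\xi_k})$. This sequence increases, and the
recursion has no fixed point. Hence $\xi_k\to\infty$.
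\end{Example}

\section{Comparison with related proofs}

\subsection{The proximal operator}

In \cite[Appendices F and G]{Sun}, the $\ell_2$ and $\ell_1-a\ell_2$
formulas have separate proofs, which together occupy equations
(A.20)--(A.46). Both solve a nonlinear system for $\|x\|$, $\|x^s\|$ and
$\|x-x^s\|$. The second has four cases with subcases. It locates the support
by sign arguments on subgradients, and for $0<t<\lambda$ it must compare the
objective values of several critical points. In our proof, \eqref{eq:id}
yields the formula, its global optimality and the list of all minimizers at
once, and \eqref{eq:mono} replaces the comparison of critical points.

The results of \cite{LouYan,LiuPong} concern untruncated penalties. They
meet Theorem~\ref{th:prox} when $s=1$ and $a=b$, since then $P=R$. The proof
in \cite{LouYan} also compares critical points. The proof in \cite{LiuPong}
is the closest to ours, and the square in \eqref{eq:id} corresponds to its
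minimization over the length of $x$. It needs a separate two-case lemma on
minimizing a linear function over the nonnegative part of the sphere, and it
produces one minimizer. The proof above needs no such lemma and finds all
minimizers for every $s$.

\subsection{Convergence}

The proof in \cite{Sun} writes a subdifferential inclusion at each step and
passes to the limit by semicontinuity of $\partial P_1$ and $\partial P_2$.
The proofs in \cite{LouYan,NG} pass to the limit in the proximal map. We
follow \cite{RHL} and pass to the limit in function values. Then only
continuity of $F$ is needed, and \eqref{eq:key} gives both the descent and
the stationarity.

\section{Conclusion}

The non-separable closed forms for the $s$-difference penalty are the
equality cases of the identity \eqref{eq:id}, extended to large weights by
monotonicity. Convergence of FBS follows from the inequality \eqref{eq:key},
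with a bounded level set needed only to bound the iterates.

\appendices

\section{Proof of Proposition~\ref{pr:family}}
\begin{IEEEproof}
The function $R(x)=b(\|x\|_1-\|x\|)+(b-a)\|x\|$ is even and nonnegative. If
$x$ is $s$-sparse, then $P(x)=0$. Otherwise $x^s$ and $x-x^s$ are nonzero
and orthogonal, so $\delta=\|x\|-\|x^s\|$ satisfies
$0<\delta<\|x-x^s\|\le\|x-x^s\|_1$. Since $b$ and $b-a$ are nonnegative and
not both zero,
\[
P(x)=b\bigl(\|x-x^s\|_1-\delta\bigr)+(b-a)\delta>0 .
\]
Finally, $\|x^s\|_1$ and $\|x^s\|$ are the maxima of the corresponding norms
over all subvectors of $x$ with $s$ entries, so they are convex. Hence $P$
is a linear combination of finite convex functions, which gives (c).
\end{IEEEproof}

\section{Proof of Proposition~\ref{pr:limit}}
\begin{IEEEproof}
We use the standard penalty argument \cite[Theorem 17.1]{NW}. For every
$s$-sparse $x$, optimality gives $\phi(x^{(j)})+\rho_jP(x^{(j)})\le\phi(x)$.
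Let $x^{(j)}\to\bar x$ along a subsequence. Dropping the penalty term gives
$\phi(\bar x)\le\phi(x)$ in the limit. Dividing by $\rho_j$ instead gives
$P(\bar x)=0$, so $\bar x$ is $s$-sparse.
\end{IEEEproof}

\section{Proof of Proposition~\ref{pr:sep}}
\begin{IEEEproof}
By Proposition~\ref{pr:sort}, take $y\in\KK$. On $\KK$, the function
$E_\lambda$ agrees with the separable function
\[
G(x)=\tfrac12\|x-y\|^2+\lambda\sum_{i>s}r(x_i),
\]
so $\min E_\lambda\ge\min G$, both minima being over $\RR^N$. The minimizers
of $G$ are the vectors in the statement with $\Gamma=\{1,\dots,s\}$. Each of
them has $|x_i|\le y_i\le y_s$ for $i>s$, since otherwise replacing $x_i$ by
$y_i$ lowers $G$. Thus $\Gamma$ is a top set of such a vector, and
$E_\lambda=G$ there. It follows that every minimizer of $G$ minimizes
$E_\lambda$, and every minimizer of $E_\lambda$ in $\KK$ minimizes $G$.
\end{IEEEproof}

\begin{thebibliography}{10}

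\bibitem{GTT}
J. Gotoh, A. Takeda, K. Tono. DC formulations and algorithms for sparse
optimization problems. Mathematical Programming, 2018, 169: 141--176.

\bibitem{Sun}
Y. Sun, X. Tan, X. Li, L. Lei, G. Kuang. Sparse optimization problem with
$s$-difference regularization. arXiv:1905.04474, 2019.

\bibitem{LuLi}
Z. Lu, X. Li. Sparse recovery via partial regularization: models, theory and
algorithms. arXiv:1511.07293, 2015.

\bibitem{LouYan}
Y. Lou, M. Yan. Fast L1--L2 minimization via a proximal operator. Journal of
Scientific Computing, 2018, 74(2): 767--785.

\bibitem{LiuPong}
T. Liu, T. K. Pong. Further properties of the forward-backward envelope with
applications to difference-of-convex programming. arXiv:1605.00201, 2016.

\bibitem{JPS}
J. Jia, A. Prater-Bennette, L. Shen. Computing proximity operators of scale
and signed permutation invariant functions. arXiv:2404.00713, 2024.

\bibitem{ABS}
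H. Attouch, J. Bolte, B. F. Svaiter. Convergence of descent methods for
semi-algebraic and tame problems: proximal algorithms, forward-backward
splitting, and regularized Gauss--Seidel methods. Mathematical Programming,
2013, 137: 91--129.

\bibitem{RHL}
M. Razaviyayn, M. Hong, Z.-Q. Luo. A unified convergence analysis of block
successive minimization methods for nonsmooth optimization. SIAM Journal on
Optimization, 2013, 23(2): 1126--1153.

\bibitem{NG}
S. Nakayama, J. Gotoh. On the superiority of PGMs to PDCAs in nonsmooth
nonconvex sparse regression. arXiv:2007.01169, 2020.

\bibitem{NW}
J. Nocedal, S. J. Wright. Numerical Optimization, 2nd ed. Springer, 2006.

\end{thebibliography}

\end{document}
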